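# Vote++: One Seeding Sequence for Every k from D²-Samples Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

k-means++ is the standard way to seed k-means clustering. It sees the data only through $D^2$-samples and does not need to know $k$, but its approximation ratio is $\Theta(\log k)$. LocalSearch++ and LSDS++ reach a constant ratio by fixing $k$ and testing swaps against the dataset. In this paper, we show that the logarithm can be removed without knowing $k$ and without reading the dataset. We propose Vote++, which decides whether to keep a sample by comparing it with other samples. It outputs one sequence of centers and never removes a center. Given an exact $D^2$-sampler, for each fixed $k$, the first $k$ centers use $O(k)$ samples in expectation and form a constant-factor approximation with probability $0.99$. When the data can be read, the better of two runs has constant expected ratio and takes $O(ndk)$ expected time. The approximation constants are very large, and the contribution is theoretical.

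## 1. Introduction

Given a multiset $P$ of $n$ points in $\mathbb R^d$, the k-means problem asks for a set $C$ of $k$ centers minimizing

$$cost(P,C)=\sum_{x\in P}\mathrm{dist}(x,C)^2,$$

where $\mathrm{dist}(x,C)$ is the distance from $x$ to its nearest center. We write $opt_k$ for the minimum. Our proofs use only the triangle inequality, so they also apply in every finite metric space.

### 1.1. Algorithms for k-means

The usual heuristic is the iteration of Lloyd (1982), whose result depends on its starting centers. Swap local search achieves ratio $9+\epsilon$ (Kanungo et al., 2004). Later work gives much smaller constants (e.g., Anand et al., 2026) and constant ratios in almost linear time (Jiang et al., 2025). Mettu and Plaxton (2003) showed that $k$ need not be known: one ordering of the points has a constant k-median ratio at every prefix. These algorithms read the whole dataset.

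### 1.2. Center initialization for k-means

k-means++ (Arthur and Vassilvitskii, 2007) draws each new center with probability proportional to its squared distance from the previous ones. Such a draw is a $D^2$-sample. The method has two attractive properties.

- **It needs only a sampler.** It can be run by rejection sampling (Shah et al., 2025), or on an acyclic database join too large to write down (Moseley et al., 2021).
- **It does not depend on $k$.** One run can be stopped after any number of centers.

Its worst-case expected ratio is $2\ln k+O(1)$ (Reddy, 2026), and on some inputs the ratio is $\Omega(\log k)$ with high probability (Brunsch and Röglin, 2013). The greedy variant does not achieve a constant either (Grunau et al., 2023). Rozhoň (2026) proved a constant ratio with constant probability when $k$ is drawn uniformly from an interval $\{k_0,\dots,2k_0-1\}$.

For a prescribed $k$, two repairs are known. The first adds swaps. LocalSearch++ (Lattanzi and Sohler, 2019) samples a point and tries exchanging it with every center. Choo et al. (2020) reduced the number of steps from $O(k\log\log k)$ to $\epsilon k$, and Beretta et al. (2023) improved the constant. LSDS++ (Fan, Li and Li, 2023), our starting point, also samples the outgoing center. Each of its $O(k\log\log k)$ steps tests two swaps, but it still computes their costs on $P$.

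The second repair samples $O(k)$ centers, weights them by cluster size, and reclusters them (Aggarwal et al., 2009). The weights require additional access. Gouleakis et al. (2017) estimate them with a stronger conditional-sampling oracle. On joins, cluster sizes are NP-hard to approximate, and Moseley et al. (2021) construct substitute weights through further database queries.

Both repairs give up both properties above.

### 1.3. Our algorithm, results, and techniques

LSDS++ replaces the search over centers by a second sample. We ask whether samples can also replace the cost evaluations. They can, and the swaps and the knowledge of $k$ become unnecessary as well.

**Theorem 1.1.** *Vote++ is not given $k$, and accesses $P$ only through exact $D^2$-samples with respect to centers it has already output. Fix any $k$ at most the number of distinct points of $P$, and let $C_k$ be the first $k$ centers. Producing $C_k$ takes $O(k)$ samples in expectation. For every $\eta>0$ and $K\ge1$,*

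$$\Pr[cost(P,C_k)>K\cdot opt_k]\le c_\eta K^{-1+\eta},$$

*where $c_\eta$ depends only on $\eta$.*

The sample bound is optimal up to a constant, because an input with $k$ unknown locations forces the algorithm to see all of them. The tail is nearly the one that Markov's inequality would give from a constant expected ratio. The probability statement concerns each fixed $k$, not all $k$ simultaneously.

Consequently, any implementation of k-means++ that supports repeated exact $D^2$-samples yields a constant-factor seeding. It needs the same center insertions, a constant factor more samples in expectation, and distance computations among the samples.

**Voting.** k-means++ loses its log factor by giving every unimportant point a small chance of selection over a long period. Vote++ draws *voters* as well as *candidates*, and favors candidates that lie near many voters. While the cost keeps halving, the number of required votes grows linearly and the number of candidates shrinks geometrically. The chances given to an isolated point are then summable, and so is the number of voters. A third set of samples, the *probes*, detects whether the cost has halved.

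**Analysis roadmap.** A center is wasted if its optimal cluster already contains a center. After $k$ centers, there are at least as many wasted centers as uncovered clusters. We show that, as long as the cost is much larger than $opt_k$, the wasted centers are too few for this to happen.

Several ingredients come from earlier work. The accounting by covered clusters follows Arthur and Vassilvitskii (2007), and the continuous-time view follows Makarychev et al. (2020). Coresets of optimal clusters are used as in Lattanzi and Sohler (2019) and Fan, Li and Li (2023). Favoring dense balls far from existing centers is the principle of Mettu and Plaxton (2003). Spending more samples on fewer survivors is the principle of median elimination (Even-Dar et al., 2002).

## 2. Preliminaries

**Definition 2.1** ($D^2$-sampling)**.** A $D^2$-sample with respect to $C$ equals $x\in P$ with probability $\mathrm{dist}(x,C)^2/cost(P,C)$, independently of other samples. For $C=\emptyset$ it is uniform. If the cost is zero, the sampler returns nothing and the run ends.

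Fix $k$ and an optimal clustering, and write $opt=opt_k$. Vote++ never selects a location twice, so the approximation claim is immediate when $opt=0$. In proving it we assume $opt>0$.

Besides the usual concentration inequalities, we use two standard facts.

- A nondecreasing and a nonincreasing bounded function of independent real random variables have nonpositive covariance (Harris, 1960).
- If $N$ is a bounded counting process and $I$ is its integrated rate, both evaluated at a stopping time, then $E[N]=E[I]=E[(N-I)^2]$.

### 2.1. Coresets and far clusters

**Definition 2.2** (Coreset)**.** Let $A$ be an optimal cluster with center $c_A$ and cost $opt(A)$. Put $\sigma_A^2=opt(A)/|A|$. The coreset of $A$ is

$$R_A=\{x\in A:\mathrm{dist}(x,c_A)^2\le2\sigma_A^2\}.$$

The cluster is *far* from $C$ if $\Delta_A:=\mathrm{dist}(c_A,C)>50\sigma_A$.

**Lemma 2.3.** *If $A$ is not far, then $cost(A,C)\le2601\,opt(A)$. If $A$ is far, then $\mathrm{dist}(x,z)\le\mathrm{dist}(z,C)/10$ for all $x,z\in R_A$, and*

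$$cost(R_A,C)\ge\tfrac13cost(A,C),\qquad |A|\Delta_A^2\le3\,cost(A,C).$$

*Proof.* Minkowski's inequality gives $cost(A,C)\le|A|(\Delta_A+\sigma_A)^2$, which proves the first claim. For a far cluster, this bound is at most $1.05|A|\Delta_A^2$. Its coreset points are at distance at least $0.97\Delta_A$ from $C$ and at most $0.06\Delta_A$ from each other. Markov's inequality gives $|R_A|\ge|A|/2$, so $cost(R_A,C)\ge0.47|A|\Delta_A^2$. □

### 2.2. Covered cost and wasted centers

**Definition 2.4.** A cluster is *covered* once one of its points becomes a center. Every later center from it is *wasted*. Let $H_A$ be the cost of $A$ just after it is covered, or zero if this never happens, and let $H=\sum_AH_A$. At any moment, put $w_A=cost(A,C)$ if $A$ is uncovered and far, and $w_A=0$ otherwise.

Each $w_A$ is nonincreasing over time. By Lemma 2.3, at all times

$$cost(P,C)\le H+2601\,opt+\sum_Aw_A.\tag{1}$$

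## 3. Vote++ with Three Kinds of Samples

The algorithm works in rounds, each with an integer size $b$ and an integer threshold $j$. Let $g(v)=\min\{1,\max\{0,2-v\}\}$.

**Algorithm 1** Vote++

1. Draw a uniform sample $c$, output it, and set $C=\{c\}$ and $(b,j)=(1,1)$.
2. **Repeat:** run Algorithm 2 to obtain $S$, and update

$$(b,j)\leftarrow\begin{cases}(1,1)&\text{if }S=0,\\(S,\,j+1)&\text{if }0<S<b/2,\\(4S,\,1)&\text{if }S\ge b/2.\end{cases}$$

**Algorithm 2** One round of Vote++

1. Freeze $D(x)=\mathrm{dist}(x,C)$. All samples in this round are drawn proportionally to $D(x)^2$.
2. Draw $\mathrm{Poisson}(jb)$ **voters**. For each voter $z$, let $N(z)$ count the other voters within distance $D(z)/10$, with multiplicity. Put $\mathrm{wt}(z)=\min\{1,2^{N(z)-2j}\}$, and define
$$a(x)=\max\Big\{2^{-j},\ \max_z\ \mathrm{wt}(z)\,g\Big(\frac{10\,\mathrm{dist}(x,z)}{D(z)}\Big)\Big\}.$$
3. Draw $\mathrm{Poisson}(b)$ **candidates** and process them in order. With probability $a(x)\,\mathrm{dist}(x,C)^2/D(x)^2$, output candidate $x$ and add it to $C$.
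4. Draw $b$ **probes**. Keep each probe $x$ with probability $\mathrm{dist}(x,C)^2/D(x)^2$. Return the number $S$ kept.

The functions $D$ and $a$ are evaluated only at sampled points.

A subscript $t$ refers to round $t$. Let $\phi_t$ be the cost at its start, and call $\tau_t=b_t/\phi_t$ its *duration*. Neither quantity is known to the algorithm. An *epoch* is a maximal sequence of consecutive rounds with $j=1,2,3,\dots$. Within an epoch, $b$ at least halves from each round to the next.

The construction has three immediate properties.

- The numbers of voters at the points $x\in P$ are independent Poisson variables with means $j\tau D(x)^2$.
- We may regard candidates as arriving during a time interval of length $\tau$, with $x$ arriving at rate $D(x)^2$. Given the voters, $x$ then becomes a center at rate $a(x)\,\mathrm{dist}(x,C)^2$.
- Given everything before the probes, $S_t$ is binomial with parameters $b_t$ and $\phi_{t+1}/\phi_t$. Its mean is $\mu_t=\tau_t\phi_{t+1}$.

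### 3.1. Votes imply progress

Define the *support* of a point by

$$s(y)=\max\{\mathrm{wt}(z):N(z)>j,\ \mathrm{dist}(y,z)\le D(z)/5\},$$

with $s(y)=0$ if there is no such voter. It is a nondecreasing function of the voter counts. A round *halves* $y$ if $\mathrm{dist}(y,C)\le D(y)/2$ at its end.

Part (c) below is the key property. It charges the support of a point to progress near that point, even when the support comes from an accidental concentration of voters.

**Lemma 3.1.** *Condition on the state at the start of a round, and let $D(y)>0$.*

*(a) We have $a(y)\le2^{-j}+s(y)$. For every $x$,*
$$a(y)-a(x)\le s(y)\min\{1,\ 12\,\mathrm{dist}(x,y)/D(y)\}.$$

*(b) Suppose $w_A>0$, and let $F_A$ be the event that $R_A$ receives at most $2j$ voters. Then $\Pr[F_A]\le4e^{-\tau w_A/6}$. Outside $F_A$, we have $a=1$ on $R_A$.*

*(c) $E[s(y)]\le2000\Pr[\text{the round halves }y]$.*

*Proof.* (a) There is nothing to prove if $a(y)=2^{-j}$. Otherwise $a(y)$ is attained at a voter $z$ with $N(z)>j$ and $\mathrm{dist}(y,z)\le D(z)/5$. Thus $\mathrm{wt}(z)\le s(y)$ and $D(y)\le1.2D(z)$. Both claims follow because $g$ is 1-Lipschitz with values in $[0,1]$.

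(b) By Lemma 2.3, the number $V$ of voters in $R_A$ is Poisson with mean at least $j\tau w_A/3$. Hence

$$\Pr[F_A]\le2^{2j}E[2^{-V}]\le(4e^{-\tau w_A/6})^j.$$

Since a probability is at most 1, the stated bound follows. If $V>2j$, then by Lemma 2.3 any voter $z\in R_A$ has weight 1 and lies within $D(z)/10$ of all of $R_A$.

(c) Pool the voters and candidates. Given the pool, each member is independently a candidate with probability $1/(j+1)$. Let $\bar s(y)\ge s(y)$ be the support computed as if all members were voters.

Suppose $\bar s(y)>0$, attained at a member $z$ with $N>j$ neighbors. Select $m=\min\{N,2j+1\}$ of these neighbors. The probability that $z$ is a voter and exactly one selected neighbor $x$ is a candidate equals

$$\frac m{j+1}\Big(\frac j{j+1}\Big)^m\ge\Big(\frac j{j+1}\Big)^{2j+1}\ge\frac18.$$

In this event $z$ has at least $m-1$ neighboring voters, so $a(x)\ge\bar s(y)/2$.

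When $x$ is processed, either $\mathrm{dist}(x,C)\le D(z)/10$ already, or $x$ is accepted with probability at least $a(x)/121$, because $D(x)\le1.1D(z)$. If it is already this close or is accepted, then

$$\mathrm{dist}(y,C)\le(0.2+0.1+0.1)D(z)\le D(y)/2,$$

using $D(y)\ge0.8D(z)$. The halving probability is therefore at least $E[\bar s(y)]/1936$. □

### 3.2. Few centers are wasted

Voting changes the distribution of the first center in a cluster. We first show that this costs only a constant factor.

**Lemma 3.2.** $E[H]=O(opt)$.

*Proof.* Fix $A$. Being covered by the initial uniform sample contributes at most $4\,opt(A)$ to $E[H_A]$. Being covered when not far contributes at most $2601\,opt(A)$.

Put $\delta_y=\mathrm{dist}(y,c_A)$. If $y$ covers $A$ while $w_A>0$, then $H_A\le2\,opt(A)+2G$, where $G=\min\{w_A,|A|\delta_y^2\}$. Set $G=0$ if this case does not occur.

Whenever $w_A>0$ and $y\in A$,

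$$\mathrm{dist}(y,C)^2\min\{w_A,|A|\delta_y^2\}\le12\,w_A\min\{\delta_y,D(y)\}^2.$$

The bound involving $D(y)$ is immediate. For the bound involving $\delta_y$, use $\mathrm{dist}(y,C)\le2\max\{\delta_y,\Delta_A\}$ and $|A|\Delta_A^2\le3w_A$. Integrating over the time of all rounds gives

$$E[G]\le12\,E\int w_A\sum_{y\in A}a(y)\min\{\delta_y,D(y)\}^2.\tag{2}$$

Let $a_0=\min_{x\in R_A}a(x)$, and split $a(y)=a_0+(a(y)-a_0)$. The cluster is covered at rate at least $a_0w_A/3$, and is covered at most once. Thus $E\int a_0w_A\le3$, and the first part of (2) is at most $36\,opt(A)$.

For the second part, put $\bar\delta_y=\delta_y+\sqrt2\sigma_A$ and $\psi_y(v)=\min\{v^2,\bar\delta_y^3/v\}$, with $\psi_y(0)=0$. By Lemma 3.1(a,b),

$$(a(y)-a_0)\min\{\delta_y,D(y)\}^2\le12\,s(y)\,\mathbf 1_{F_A}\,\psi_y(D(y)).$$

Condition on the start of a round, and bound $w_A$ by its value there. The indicator of $F_A$ is nonincreasing in the voter counts. Harris's inequality and Lemma 3.1(b,c) give

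$$\tau w_A\,E[s(y)\mathbf 1_{F_A}]\le4\tau w_Ae^{-\tau w_A/6}E[s(y)]=O(\Pr[\text{the round halves }y]).$$

The second part of (2) is therefore at most a constant times

$$\sum_{y\in A}E\sum_{t\text{ halves }y}\psi_y(D_t(y)).$$

Successive values of $D_t(y)$ in the inner sum decrease by a factor of at least two. The terms thus decay geometrically on both sides of $\bar\delta_y$, and their sum is $O(\bar\delta_y^2)$. Finally, $\sum_{y\in A}\bar\delta_y^2=O(opt(A))$. □

Let $W_t$ count the centers wasted by the end of round $t$, and put

$$\Lambda_t=\sum_{r\le t}2^{-j_r}\tau_r+\max_{r\le t}\tau_r.$$

**Lemma 3.3.** *For every $Y>0$, with probability $1-O(opt/Y)$, we have $H\le Y$ and $W_t\le4Y\Lambda_t$ for all $t$.*

*Proof.* Split the rate at which $y$ becomes a center into a *plain* part $2^{-j}\mathrm{dist}(y,C)^2$ and a remaining *voted* part. The latter is at most $s(y)\,\mathrm{dist}(y,C)^2$.

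Charge $1/\tau_t$ for each wasted voted center in round $t$. In the round that covers $A$, the expected charge to $A$ is at most $E[H_A]$. By Lemma 3.1(c), the expected charge to $A$ in later rounds is at most

$$2000\sum_{y\in A}E\sum_{\text{later }t\text{ halving }y}D_t(y)^2\le2000\cdot\tfrac43E[H_A].$$

By Lemma 3.2 and Markov's inequality, both $H$ and the total charge are at most $Y$ with probability $1-O(opt/Y)$. In that case at most $Y\max_{r\le t}\tau_r$ voted centers are wasted through round $t$.

For plain centers, let $\lambda$ be the integral of $2^{-j}$ over elapsed time. Stop counting if the sum of $H_A$ over the clusters covered so far exceeds $Y$. For $i\ge0$, let $N_i$ count wasted plain centers until $\lambda$ reaches $2^i/(2Y)$ or counting stops. Its integrated rate $I_i$ satisfies

$$I_i\le2^{i-1}\min\{1,H/Y\}.$$

Chebyshev's inequality gives

$$\Pr[N_i\ge2^i]\le E[I_i]/4^{i-1}\le2^{1-i}E[H]/Y.$$

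These probabilities sum to $O(opt/Y)$. If none of the events occurs and $H\le Y$, no plain center is wasted while $\lambda\le1/(2Y)$, and at most $4Y\lambda$ have been wasted at any later time. Adding the two counts proves the claim. □

### 3.3. Heavy clusters disappear and light clusters survive

Fix $\alpha\in(0,1/4]$ and put $\beta=\alpha/100$. From now on, implicit constants in the approximation analysis may depend on $\alpha$.

In the next two lemmas, condition on the start of an arbitrary round, with size $b$, cost $\phi$ and duration $\tau$. The "next $h$ rounds" begin with this one.

**Lemma 3.4.** *Fix $L\ge192$. Let $X_h=\sum_Aw_A\mathbf 1[w_A\ge L/\tau]$, evaluated after the next $h$ rounds. Except with probability $O(b^{-1/\alpha})$, the following holds for every $h\ge1$ such that those rounds all have duration at least $\tau/2$:*

$$X_h\le\phi e^{-\beta Lh},\qquad\text{and}\qquad X_h=0\ \text{ if }\ e^{-\beta Lh}<b^{-1/2}.$$

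*Proof.* Let $\mathcal E_h$ be the condition on durations. Take any collection of clusters and thresholds $v_A\ge L/\tau$. For all $w_A\ge v_A$ to hold after a round of duration $\tau'\ge\tau/2$, they must hold throughout it.

Given the voters, each cluster for which $F_A$ fails is covered at rate at least $v_A/3$ while these inequalities hold. The events $F_A$ are independent, since coresets are disjoint. So the probability that all the inequalities survive the round is at most

$$\prod_A\big(4e^{-\tau'v_A/6}+e^{-\tau'v_A/3}\big)\le\prod_A5e^{-\tau v_A/12}\le\prod_Ae^{-\tau v_A/24}.$$

Iterating,

$$\Pr[\mathcal E_h\text{ and all }w_A\ge v_A\text{ after }h\text{ rounds}]\le\prod_Ae^{-h\tau v_A/24}.\tag{3}$$

Initially at most $b/L$ clusters have $w_A\ge L/\tau$. Write $\exp(\tau X_h/48)$ as the product, over these clusters, of $1+\int\mathbf 1[w_A\ge v]\,\nu(dv)$. Here $\nu$ has an atom of mass $e^{L/48}-1$ at $L/\tau$, and density $(\tau/48)e^{\tau v/48}$ above it. Expanding the product and applying (3) gives

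$$E[\mathbf 1_{\mathcal E_h}e^{\tau X_h/48}]\le(1+2e^{-hL/48})^{b/L}.$$

Since $\tau\phi=b$ and $L\ge192$, Markov's inequality yields

$$\Pr[\mathcal E_h,\ X_h>\phi e^{-\beta Lh}]\le\exp(-be^{-\beta Lh}/96).$$

Let $h^*$ be the first $h\ge1$ with $e^{-\beta Lh}<b^{-1/2}$. There are $O(\log b)$ smaller values, each with failure probability at most $e^{-\sqrt b/96}$. At $h^*$, inequality (3) gives

$$\Pr[\mathcal E_{h^*},\ X_{h^*}>0]\le be^{-h^*L/24}\le b^{1-1/(48\beta)}\le b^{-1/\alpha}.$$

Larger values of $h$ follow because $X_h$ is nonincreasing. □

A cluster is *$\ell$-light* in a round if, at its start, the cluster is uncovered and costs at most $\ell/\tau$. The round is *$\ell$-rich* if there are at least $b/(2\ell)$ such clusters. In particular, it is $\ell$-rich whenever they carry half of the cost.

**Lemma 3.5.** *Fix $\ell\ge1$ and suppose the round is $\ell$-rich. Except with probability $O_\ell(b^{-1/\alpha})$, at least $be^{-3\ell h}/(2\ell)$ of its $\ell$-light clusters remain uncovered after the next $h$ rounds. This holds for every $h$ such that $e^{-3\ell h}\ge b^{-1/2}$ and those rounds all have duration at most $2\tau$.*

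*Proof.* In each such round, every remaining cluster independently receives no candidate with probability at least $e^{-2\ell}$. Assume the claim for $h-1$. The expected number receiving no candidate is then at least twice the number required for $h$, which is at least $\sqrt b/(2\ell)$. By Chernoff's bound, the step fails with probability at most $e^{-\sqrt b/(8\ell)}$. Sum over the $O(\log b)$ values of $h$. □

### 3.4. The probes control the durations

We need union bounds over rounds that do not depend on $k$ or on the spread of the data. Define the *level* of round $t$ as $\lfloor\log_{1.1}\phi_t\rfloor$. Its *cell* is the pair consisting of its level and $\lfloor\log_2b_t\rfloor$.

**Lemma 3.6.** *A given cell is visited more than $m$ times with probability at most $(3/4)^m$, for every integer $m\ge0$. Its expected number of visits is at most 4.*

*Proof.* If a round leaves the level unchanged, each probe is discarded with probability less than $0.1$. By the Markov and Chebyshev inequalities, $\Pr[S<b/2]\le\min\{0.2,\ 0.625/b\}$ in this case. When $S\ge b/2$, the size at least doubles.

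Starting from any round, the size therefore keeps doubling until the level is left, except with probability

$$0.2+0.2+0.625\,(\tfrac14+\tfrac18+\cdots)<\tfrac34.$$

If it does, the cell is never visited again, since the cost cannot increase. □

Let $K$ be sufficiently large in terms of $\alpha$, and put $\rho_t=\phi_t/opt$. Round $t$ is *early* if $\rho_t\ge K$. An early round is *large* if $b_t\ge\rho_t^\alpha$, and *small* otherwise. Set

$$L_1=3/\beta,\qquad\ell_1=5L_1,\qquad L_2=3\ell_1/\beta,\qquad\ell_2=2L_2.$$

**Lemma 3.7.** *With probability $1-O(K^{3\alpha-1})$, all of the following hold.*

- *(G1) The conclusion of Lemma 3.3 holds with $Y=K^{1-3\alpha}opt$.*
- *(G2) $\sum_{t\text{ small}}\rho_t^{\alpha-1}\le K^{2\alpha-1}$.*
- *(G3) For every early round with $b_t\ge\rho_t^\alpha/8$, the conclusions of Lemma 3.4 hold for $L\in\{L_1,L_2\}$. Those of Lemma 3.5 hold for each $\ell\in\{\ell_1,\ell_2\}$ for which the round is $\ell$-rich.*
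- *(G4) Whenever round $t+1$ is early, $|S_t-\mu_t|\le\max\{\mu_t,\rho_{t+1}^\alpha\}^{3/4}$.*

*Proof.* Lemma 3.3 gives (G1).

A level with cost about $\rho\cdot opt$ has $O(\log\rho)$ cells that can contain small rounds. By Lemma 3.6, each is visited $O(\log\rho)$ times, except with probability $\rho^{-2}$. Summing over the geometrically spaced levels, the sum in (G2) is $O(K^{\alpha-1}\log^2K)$ with probability $1-O(1/K)$.

Put $m_t=\max\{b_t,\rho_t^\alpha\}$. Summing over cells with Lemma 3.6 gives

$$E\sum_{t\text{ early}}m_t^{-1/\alpha}=O(K^{-1}\log K).\tag{4}$$

Each round considered in (G3) has conditional failure probability $O(m_t^{-1/\alpha})$, so (4) handles (G3).

For (G4), condition on the moment before the probes, and put $M=\max\{\mu_t,\rho_{t+1}^\alpha\}$. Bernstein's inequality bounds the failure probability by $2e^{-\sqrt M/3}=O(M^{-1/\alpha})$. With probability at least $1/2$ we have $S_t\le2M$, and hence $m_{t+1}\le8M$. So $M^{-1/\alpha}$ is at most a constant times the conditional expectation of $m_{t+1}^{-1/\alpha}$, and (4) applies again. □

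The next two lemmas assume (G1)–(G4). Their proofs are deterministic.

**Lemma 3.8.** *If round $t$ is large, then all earlier rounds of its epoch are large. The durations of these rounds and of round $t$ differ pairwise by a factor of at most $1.1$. Moreover, for every early round $t$,*

$$opt\cdot\Lambda_t=O\big(K^{2\alpha-1}+\mathbf 1[t\text{ is large}]\,b_t/K\big).$$

*Proof.* If round $t$ is large, then $b_t>1$, so $b_t\in\{S_{t-1},4S_{t-1}\}$ and $S_{t-1}\ge\rho_t^\alpha/4$. By (G4), $|S_{t-1}-\mu_{t-1}|\le3S_{t-1}^{3/4}$. Therefore

$$\frac{\tau_t}{\tau_{t-1}}=\frac{b_t}{\mu_{t-1}}=\frac{b_t}{S_{t-1}}\big(1\pm O(b_t^{-1/4})\big).\tag{5}$$

Suppose $t$ is not first in its epoch, and put $q=b_t/b_{t-1}<1/2$. By (5), $\phi_t/\phi_{t-1}\ge0.9q$. Thus

$$\rho_{t-1}^\alpha\le b_t(0.9q)^{-\alpha}\le b_t/q=b_{t-1},$$

so round $t-1$ is large. Continue backwards to the start of the epoch. The sizes at least double in that direction, so the relative errors in (5) sum to $O(K^{-\alpha/4})$. This proves the first two claims.

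Now consider a run of consecutive large rounds. By (5), the initial durations of successive epochs in the run grow by a factor of at least three. Also $\sum_j2^{-j}\le1$ within each epoch. The contribution of the run to $\Lambda_t$ is thus at most a constant times its last duration.

If the run ends at $t$, this duration is at most $b_t/(K\cdot opt)$. Otherwise it is followed by a small round $r\le t$. There $S_{r-1}<\rho_r^\alpha$, so (G4) gives $\mu_{r-1}\le2\rho_r^\alpha$. Hence

$$\tau_{r-1}=\mu_{r-1}/\phi_r\le2\rho_r^{\alpha-1}/opt.$$

A small round $r$ itself has duration at most $\rho_r^{\alpha-1}/opt$. Summing and applying (G2) finishes the proof. □

**Lemma 3.9.** *There is a constant $\gamma>0$, depending only on $\alpha$, such that at least $\gamma b_t$ clusters are uncovered at the end of every large round $t$.*

*Proof.* By (1) and (G1), at the start of every early round,

$$\sum_Aw_A\ge\tfrac34\,cost(P,C).\tag{6}$$

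Let $r$ be the first round of the epoch containing $t$. We first show that $r$ is $\ell_1$-rich.

Round $r$ is large, so $b_r=4S_{r-1}$ and $S_{r-1}\ge b_{r-1}/2$. By (5), $\tau_r\le5\tau_{r-1}$ and $\phi_r\ge\phi_{r-1}/3$. Also $b_{r-1}\ge b_r/4\ge\rho_{r-1}^\alpha/8$, so (G3) applies to round $r-1$.

By Lemma 3.4 with $h=1$, the clusters that have $w_A\ge L_1/\tau_{r-1}$ at the start of round $r$ have total cost at most $e^{-3}\phi_{r-1}\le\phi_r/4$. By (6), the other clusters with $w_A>0$ carry at least $\phi_r/2$. They are $\ell_1$-light, so $r$ is $\ell_1$-rich.

Next we show that $t$ is $\ell_2$-rich. This is immediate if $t=r$. Otherwise put $h=t-r$, and consider $X_h$ from Lemma 3.4, started at $r$ with $L=L_2$. Lemma 3.8 supplies the conditions on durations. There are two possibilities.

- If $X_h\le\phi_t/4$, then by (6) the uncovered clusters of cost below $L_2/\tau_r\le\ell_2/\tau_t$ carry at least $\phi_t/2$.
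- If $X_h>\phi_t/4$, then Lemma 3.4 gives $e^{-3\ell_1h}\ge b_r^{-1/2}$ and $b_t=\tau_t\phi_t\le8b_re^{-3\ell_1h}$. By Lemma 3.5, at least $b_t/(16\ell_1)\ge b_t/(2\ell_2)$ of the $\ell_1$-light clusters of round $r$ remain uncovered. They are $\ell_2$-light in round $t$.

In both cases $t$ is $\ell_2$-rich. Since $b_t\ge K^\alpha$ is sufficiently large, Lemma 3.5 applies at $t$ with $h=1$. It gives the claim with $\gamma=e^{-3\ell_2}/(2\ell_2)$. □

### 3.5. Putting parts together

We now prove Theorem 1.1, together with a bound on the number of sampling distributions used.

**Theorem 3.10.** *In the setting of Theorem 1.1:*

1. *For every $\eta>0$ and $K\ge1$, $\Pr[cost(P,C_k)>K\cdot opt_k]\le c_\eta K^{-1+\eta}$.*
2. *The expected number of samples used to produce $C_k$ is at most $561k$.*
3. *If $opt_k>0$, the expected number of rounds is $O(\log(2k)\log(2opt_1/opt_k))$.*

*Proof.* **Approximation.** Take $\alpha=\min\{\eta/3,1/4\}$. Bounded values of $K$ are absorbed into $c_\eta$. By Lemma 3.7, it suffices to rule out $cost(P,C_k)>K\cdot opt$ under (G1)–(G4).

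Suppose this inequality holds. By (1) and (G1), $C_k$ leaves some cluster uncovered. In particular $k\ge2$, and the $k$-th center is output in an early round $t$.

At that moment, the numbers of covered clusters and wasted centers sum to $k$. So there are at least as many wasted centers as uncovered clusters. Consequently $W_t\ge1$, and $W_t$ is at least the number of clusters uncovered at the end of round $t$.

*Case 1: round $t$ is small.* By (G1) and Lemma 3.8, $W_t=O(K^{-\alpha})<1$, a contradiction.

*Case 2: round $t$ is large.* The same bounds give

$$W_t=O(K^{-\alpha}+K^{-3\alpha}b_t)<\gamma b_t,$$

contradicting Lemma 3.9.

**Samples.** Let $T$ be the round that outputs the $k$-th center. We may truncate $T$ at a fixed integer and pass to the limit. Round $t$ uses $b_t(j_t+2)$ samples in conditional expectation. Over an epoch with initial size $b$, these quantities sum to at most

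$$b\sum_{j\ge1}(j+2)2^{1-j}=8b.$$

Let $B$ be the sum of the initial sizes of epochs starting by round $T$. There are three kinds of epoch.

- *Initial size 1.* Its first round outputs a center with probability at least $1-e^{-1/2}>1/3$. The expected number of these epochs is at most $3k$.
- *Initial size $4S_t$, where $j_t\ge4$.* This is at most half the initial size of the preceding epoch. Together these epochs contribute at most $B/2$.
- *Initial size $4S_t$, where $j_t\le3$ and $t<T$.* Throughout round $t$, centers are output at rate at least $\phi_{t+1}/8$. So $\mu_t$ is at most eight times the integrated rate in that round. The event $t<T$ is determined before the probes, and the expected integrated rate up to the $k$-th center is at most $k$. These epochs contribute at most $32k$ in expectation.

Thus $E[B]\le70k$. Including the first center, the expected number of samples is at most $560k+1$.

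**Rounds.** For $t\le T$ we have $opt_k\le\phi_t\le\phi_1$. Condition on the first center. By Lemma 3.6, the expected number of these rounds with $b_t\le k$ is $O(\log(2k)\log(2\phi_1/opt_k))$. Now apply Jensen's inequality and $E[\phi_1]\le4opt_1$. The rounds with $b_t>k$ number at most $2B/k$, which has constant expectation. □

With direct access to the data, one cost comparison gives a guarantee in expectation.

**Corollary 3.11.** *Suppose $P\subset\mathbb R^d$ is stored explicitly. Run Vote++ twice independently up to $k$ centers, and keep the cheaper result. The expected cost is $O(opt_k)$, and the expected running time is $O(ndk)$.*

*Proof.* With $\eta=1/4$, both ratios exceed $K$ with probability $O(K^{-3/2})$, which is integrable over $K\ge1$. Maintaining all distances to $C$ takes $O(nd)$ time per center. Drawing a sample and comparing it with the at most $n$ distinct voters takes $O(nd)$ time. Apply Theorem 3.10(2). □

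## 4. Choosing Among Fresh Samples Is Not Enough

Vote++ uses the same voters to judge many candidates. We show that a simpler design, which treats each center separately, cannot achieve a constant ratio with $O(k)$ samples.

A *forgetful rule with $q$ samples* selects each center from $q$ fresh $D^2$-samples and discards the rest. The index it selects may be any randomized function of $k$ and the pairwise distances among those samples and the current centers.

**Proposition 4.1.** *Suppose $L=\lfloor\ln(k/(2q^2))\rfloor\ge1$. There is a Euclidean dataset on which every forgetful rule with $q$ samples has cost at least $L\cdot opt_k>0$ with probability at least $1/5$.*

*Proof.* Take $k+1$ vertices of a regular simplex with unit edges. Put one point at a *light* vertex and $L$ points at each other vertex. Then $0<opt_k\le1$. If the light vertex is among the $k$ centers, the cost is $L$.

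Suppose the light vertex and $u\ge2q^2$ others remain unselected. If the $q$ samples lie at distinct vertices, all observed distances equal 1. The selected index is then independent of which vertices were drawn.

For any fixed index, the probability that its sample is light and the others lie at distinct non-light vertices is at least

$$\frac1{uL+1}\Big(1-\frac{q^2}u\Big)\ge\frac1{4uL}.$$

So the light vertex is never selected with probability at most

$$\exp\Big(-\sum_{u=2q^2}^k\frac1{4uL}\Big)\le e^{-1/4}<\frac45.\qquad\square$$

## 5. Conclusion

We have shown that an exact $D^2$-sampler alone suffices for constant-factor k-means seeding, with constant probability at each fixed prefix. Vote++ uses an amortized constant number of samples per center in expectation, never evaluates the objective, never withdraws a center, and does not know $k$.

The approximation constants from our proof are far too large to predict practical performance, and we report no experiments. It remains open whether a single run of such an algorithm can have constant ratio in expectation, and whether the guarantee holds for samplers with unknown multiplicative errors.
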